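\documentclass[11pt,a4paper]{article}
\usepackage[margin=85pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\si}{s_{\mathrm{int}}}
\newcommand{\se}{s_{\mathrm{end}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Ingham's inequality and the loss of derivatives\\ in the sidewise control of 1-$d$ waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a string controlled at one end, whose coefficients are only measurable and bounded above and below. We assume that the direct and inverse observability inequalities hold at that end in exactly the round-trip time. We ask how much sidewise controllability follows from this, and at which points.

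Every point can be made to follow a prescribed profile with a loss of at most $1/2$ derivative. At almost every interior point the loss is at most $1/6$. The interior points where it is at least $s\in[1/6,1/2]$ form a set of Hausdorff dimension at most $(2-4s)/(1+2s)$. If the string is cut at the point to be tracked, the almost everywhere bound becomes $1/4$ and the dimension bound $(1-2s)/(2s)$.

None of these bounds can be lowered. They are approached simultaneously by strings with continuous, nearly constant coefficients. In particular, exact controllability in the optimal time does not imply sidewise controllability without loss.
\end{abstract}

\section{Introduction and problem formulation}

A string driven at one end can be asked to reach a given state at a final time, or to make one of its points follow a given motion. The first task is exact control and the second is sidewise control. For $BV$ coefficients, Sara\c{c} and Zuazua \cite{SZ} and Zuazua \cite{Z} solved the second problem at the far end of the string. With Neumann conditions, $L^2$ controls produce there every $H^1$ profile that starts from zero after a waiting time.

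Their tool is the energy estimate in which $x$ is the evolution variable. The same estimate yields exact controllability. Variants of it give observability for Zygmund coefficients and, with a loss of derivatives, for log-Lipschitz ones \cite{FZ}. For H\"older coefficients observability can fail altogether \cite{CZ}. In the positive results, information always passes from the sidewise estimate to exact controllability.

It is observed in \cite[Section 5]{Z} that Ingham's inequality, the Fourier tool for exact controllability, does not seem to give the sidewise estimate. Section 7 of the same paper raises the problem of tracking an interior point. Together these suggest the following question.

\begin{quote}
\emph{Suppose that a string satisfies Ingham's inequality, and that nothing is known about the regularity of its coefficients. How well can its points be tracked, and how does the answer depend on the point?}
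\end{quote}

Let $\omega_k^2$, $k\ge0$, be the Neumann eigenvalues, $\varphi_k$ the normalised eigenfunctions, $\omega_{-k}=-\omega_k$, and $\ell$ the travel time along the string. Our assumption is
\begin{equation}\label{ingham}
|\varphi_k(0)|\asymp1,\qquad
\int_{-\ell}^{\ell}\Big|\sum_{k\in\mathbb Z}c_ke^{i\omega_kt}\Big|^2dt\asymp\sum_{k\in\mathbb Z}|c_k|^2
\end{equation}
for all finite sequences, where $\asymp$ denotes two-sided bounds with positive constants. This is the classical situation for smooth coefficients \cite{Ru}. Under \eqref{ingham} we find the following optimal bounds for the number of derivatives lost with respect to the $BV$ case.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
 & every $x$ & almost every $x$ & $\dim_H\{x:\text{loss}\ge s\}$\\ \hline
$x$ is an interior point & $1/2$ & $1/6$ & $(2-4s)/(1+2s)$\\
the string is cut at $x$ & $1/2$ & $1/4$ & $(1-2s)/(2s)$
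\end{tabular}
\end{center}
In the last column, $s$ ranges between the two other entries of its row.

The closest earlier results belong to approximation theory. Condition \eqref{ingham} is a version of the Paley--Wiener property of canonical systems studied by Bessonov \cite{Be} and by Makarov and Poltoratski \cite{MP}. It plays the role of two-sided bounds on an orthogonality weight, and the sidewise estimate plays the role of a uniform bound on the orthonormal polynomials. Steklov conjectured such a bound for weights bounded below, and Rakhmanov \cite{Ra} disproved it. Aptekarev, Denisov and Tulyakov \cite{ADT} found the sharp growth $n^{1/2}$. Denisov \cite{De2} showed that weights bounded on both sides approach this exponent.

Our first column is the counterpart of those theorems, which concern the worst degree $n$. The main contribution of this article lies in the other two columns. We know of no precedent for them, for strings or for polynomials. Measuring exceptional sets in this way is in the spirit of the work of Bayart and Heurteaux \cite{BH} on divergent Fourier series.

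Section \ref{s:main} states the results and Section \ref{s:fourier} expresses the loss in Fourier terms. Section \ref{s:upper} proves the upper bounds. Sections \ref{s:res} and \ref{s:opt} construct the examples.

\section{The sidewise control problem for rough strings}\label{s:main}

Consider $\rho y_{tt}-(ay_x)_x=0$ on a bounded interval, with $\rho$ and $a$ measurable and bounded above and below by positive constants. We take the travel time $\int_0^x\sqrt{\rho/a}$ as space variable and rescale so that $\ell=1$. This change is bi-Lipschitz, so it preserves null sets and Hausdorff dimension. In terms of the impedance $\eta=\sqrt{\rho a}$, the controlled system is
\begin{equation}\label{wave}
\left\{~\begin{aligned}
&\eta y_{tt}-(\eta y_x)_x=0,&&0<x<L,\ t>0,\\
&y(x,0)=y_t(x,0)=0,&&0<x<L,\\
&(\eta y_x)(0,t)=u(t),\quad(\eta y_x)(L,t)=0,&&t>0.
\end{aligned}\right.
\end{equation}
Here $L=1$ is the whole string, and $L<1$ is the string cut at $L$. Functions may be complex-valued. Assumption \eqref{ingham} says that
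\begin{equation}\label{H}\tag{H}
\int_{-1}^1|\psi_t(0,t)|^2dt\asymp\int_0^1\eta\big(|\psi_t(x,0)|^2+|\psi_x(x,0)|^2\big)dx
\end{equation}
for all finite sums $\psi$ of modes of the whole uncontrolled string. We shall see that under \eqref{H} the trace $y(x,\cdot)$ is defined in $L^2(0,T)$ for every $u\in L^2(0,T)$.

Let $0<x\le L$ and $T>x$. We say that $x$ is \emph{trackable with loss $s\ge0$} if, for every $p\in H^{1+s}(\R)$ vanishing for $t\le x$, there is $u\in L^2(0,T)$ such that
\[
y(x,t)=p(t),\qquad0<t<T.
\]
The infimum of these $s$ is denoted by $\si(x)$ when $x<L=1$, and by $\se(x)$ when $x=L\le1$.

\begin{theorem}\label{t:upper}
Let $\eta$ be measurable and bounded above and below by positive constants, and assume \eqref{H}. Then $\si(x)$ and $\se(x)$ do not depend on $T>x$, and the following holds.
\begin{enumerate}
\item In both problems every point is trackable with loss $1/2$. Moreover $\si\le\se$ on $(0,1)$.
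\item For almost every $x$, $\si(x)\le1/6$ and $\se(x)\le1/4$.
\item The exceptional sets satisfy
\begin{align}
\dim_H\{\si\ge s\}&\le\frac{2-4s}{1+2s},\qquad\tfrac16\le s\le\tfrac12,\label{dimint}\\
\dim_H\{\se\ge s\}&\le\frac{1-2s}{2s},\qquad\tfrac14\le s\le\tfrac12.\label{dimend}
\end{align}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:lower}
Let $0<\kappa<1$ and $0<\delta<1/2$. There is $\eta\in C[0,1]$ with $\|\eta-1\|_\infty\le\delta$ and with the following properties.
\begin{enumerate}
\item Condition \eqref{H} holds. So does its analogue for every cut string $(0,L)$, on the time interval $(-L,L)$.
\item For almost every $x$, $\si(x)\ge\kappa/6$ and $\se(x)\ge\kappa/4$.
\item For every $s$ in the respective ranges, the sets $\{\si\ge\kappa s\}$ and $\{\se\ge\kappa s\}$ are non-empty. Their dimensions are at least the right-hand sides of \eqref{dimint} and \eqref{dimend}.
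\end{enumerate}
\end{theorem}

\begin{remark}
Some comments help to place these statements.
\begin{itemize}
\item Cut the string of Theorem \ref{t:lower} at almost any point. The resulting string is exactly controllable in the optimal time, but the conclusion of \cite[Theorem 2.1]{Z}, with the travel time as waiting time, fails for every $T$. Thus the sidewise inequality of \cite{Z} is not a consequence of \eqref{ingham} alone.
\item We impose no condition at $t=T$. The obstruction to interior tracking found in \cite[Section 7]{Z} concerns the problem in which the final state is prescribed too.
\item The exponents reflect the following count. At frequencies of size $N$ there is room for about $N/\Lambda$ resonances that multiply the energy density by $\Lambda=N^{2s}$, each on a length $1/\Lambda$. They can fill the string when $\Lambda=N^{1/2}$. An interior point, however, is hard to move only when it is close to a \emph{node} of the resonant wave. This selects a further fraction $1/\Lambda$, and the balance becomes $\Lambda=N^{1/3}$.
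\end{itemize}
\end{remark}

Below, $I$ denotes a compact subinterval of $(0,1)$, and $c,C$ are positive constants that may depend on $I$.

\section{Fourier representation of the loss}\label{s:fourier}

For $z=\omega+i\tau\in\mathbb C$, let $A(x,z)$ and $B(x,z)$ solve
\begin{equation}\label{AB}
A'=-zB/\eta,\qquad B'=z\eta A,\qquad A(0,z)=1,\quad B(0,z)=0.
\end{equation}
The sidewise energy and the flux at frequency $z$ are
\[
F=\eta|A|^2+|B|^2/\eta,\qquad\Phi=\im(B\bar A)=\tau\int_0^xF.
\]
In particular, $A$ and $B$ do not vanish when $x>0$ and $\tau\ne0$.

We also use the approximate energy of Colombini, De Giorgi and Spagnolo \cite{CDS}. Let $\tilde\eta$ be Lipschitz and bounded above and below, and put $\tilde F=\tilde\eta|A|^2+|B|^2/\tilde\eta$. Differentiation gives
\begin{equation}\label{cds}
|(\log\tilde F)'|\le2|\tau|+C\big(|\tilde\eta'|+|z|\,|\eta-\tilde\eta|\big),
\end{equation}
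where $C$ depends only on the upper and lower bounds of $\eta$ and $\tilde\eta$. Taking $\tilde\eta=1$ shows that $F(x,z)\asymp F(x',z)$ when $|z||x-x'|\le1$. Taking $\tilde\eta$ close to $\eta$ in $L^1$ shows that $A$ and $B$ are entire of exponential type at most $x$, uniformly on $[0,x]$.

\begin{prop}\label{p:H}
Let $Z_z=(\sqrt\eta A(\cdot,z),B(\cdot,z)/\sqrt\eta)$. Then \eqref{H} holds if and only if
\begin{equation}\label{gram}
\Big\|\sum c_kZ_{z_k}\Big\|_{L^2(0,1)^2}\asymp\Big\|\sum c_ke^{-iz_kt}\Big\|_{L^2(-1,1)}
\end{equation}
for all finite sums with $z_k\in\mathbb C$. In that case, with constants depending only on those in \eqref{gram},
\begin{equation}\label{kernel}
\int_0^xF(x',z)\,dx'\asymp\int_{-x}^xe^{2\tau t}dt,\qquad0<x\le1,\ z\in\mathbb C.
\end{equation}
\end{prop}

\begin{proof}
Describe a solution by its state $(\sqrt\eta\,\psi_t,i\sqrt\eta\,\psi_x)$ at $t=0$. The relations $\psi_t=Ae^{-izt}$ and $i\eta\psi_x=Be^{-izt}$ define a solution with state $Z_z$ that satisfies the Neumann condition at $0$. The modes are those with $B(1,z)=0$, and their states form an orthogonal basis of $L^2(0,1)^2$. Hence \eqref{gram} implies \eqref{H}.

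Under \eqref{H}, the map from the state to $\psi_t(0,\cdot)$ extends to an operator $\mathcal O:L^2(0,1)^2\to L^2(-1,1)$ that is bounded above and below. Waves travel with speed at most one, by the local energy inequality, which needs no regularity of $\eta$. Therefore $\mathcal Of$ on $(-x,x)$ depends only on $f|_{(0,x)}$, and not on the boundary condition at $1$. Thus $\mathcal OZ_z=e^{-izt}$, which gives \eqref{gram}. Applying $\mathcal O$ to $\mathbf1_{(0,x)}Z_z$ gives the lower bound in \eqref{kernel}.

Now let $f$ be supported in $[0,x]$. Since $\mathcal O^*$ is onto, $f=\mathcal O^*g$ with $\|g\|\le C\|f\|$. The function $\langle Z_z,f\rangle=\int e^{-izt}\bar g(t)\,dt$ has exponential type at most $x$. By the Paley--Wiener theorem, $g$ is supported in $[-x,x]$. The Cauchy--Schwarz inequality then gives the upper bound.
\end{proof}

We assume \eqref{H} until the end of Section \ref{s:upper}. For $x$ bounded away from $0$ and $\tau\ge1$, \eqref{kernel} gives
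\begin{equation}\label{flux}
\Phi(x,z)\asymp e^{2\tau x},\qquad F(x,z)\le C|z|e^{2\tau x}.
\end{equation}
The second bound follows by averaging $F$ over $[x-x/|z|,x]$.

Let $(A_+,B_+)$ solve the equations in \eqref{AB} with $A_+(1)=1$ and $B_+(1)=0$. Let $F_+$ be its energy, and put $\Phi_+=-\im(B_+\bar A_+)=\tau\int_x^1F_+$. The Wronskian $BA_+-AB_+$ is constant and equals $B(1,z)$. For $0<x<1$, the functions $m=B/A$ and $m_+=-B_+/A_+$ are analytic with positive imaginary part in $\tau>0$. Hence
\[
h(x,z)=\im\frac{mm_+-1}{m+m_+}=\frac{(1+|m_+|^2)\im m+(1+|m|^2)\im m_+}{|m+m_+|^2}
\]
is a positive harmonic function of $z$ there.

\begin{lemma}\label{l:h}
For $x\in I$ and $\tau\ge1$,
\[
h\asymp Fe^{-2\tau x},\qquad|B(1,z)/A_+(x,z)|\asymp\Phi/|A|.
\]
\end{lemma}

\begin{proof}
Integrate $|B(1,z)|\le\sqrt{FF_+}$ over $[x,x+d]$, where $d=(1-x)/\tau$. By \eqref{flux},
\[
(1-x)^2|B(1,z)|^2\le\Phi(x+d)\,\Phi_+(x)\le C\Phi(x)\Phi_+(x).
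\]
Since $B(1,z)=AA_+(m+m_+)$, this reads $|m+m_+|^2\le C\im m\,\im m_+$. Therefore $|m+m_+|\asymp\im m\asymp\im m_+$, and $|m_+|\le C|m|$. Both claims follow, because $\im m=\Phi/|A|^2$ and $(1+|m|^2)/\im m\asymp F/\Phi$.
\end{proof}

\begin{prop}\label{p:loss}
For every $T>x$,
\begin{equation}\label{loss}
\si(x)=\limsup_{\omega\to+\infty}\frac{\log^+|A(x,\omega+i)|^{-1}}{\log\omega},\qquad
\se(x)=\limsup_{\omega\to+\infty}\frac{\log^+|B(x,\omega+i)|}{\log\omega},
\end{equation}
and $\omega$ may be restricted to the integers. Moreover, part 1 of Theorem \ref{t:upper} holds.
\end{prop}

\begin{proof}
Write $\hat u(z)=\int_0^\infty u(t)e^{izt}dt$. For $u\in C_c^\infty(0,\infty)$, system \eqref{wave} gives
\[
\hat u(z)=zD(z)\,\hat y(x,z).
\]
Here $D=B(1,z)/A_+(x,z)$ in the interior problem, and $D=B(x,z)$ for the cut string. Put $G(z)=D(z)e^{izx}$, and note that $|G(-\bar z)|=|G(z)|$.

For $\tau\ge1$ we have $|G|^2\asymp\im(B/A)$ in the first case and $|G|^{-2}\asymp\im(-A/B)$ in the second. Both functions are positive and harmonic. By Harnack's inequality, $|G(\omega+i)|$ changes by a bounded factor on unit intervals, and
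\begin{equation}\label{harnack}
|G(z)|\ge c/|z|,\qquad|G(\omega+i)|\le C\sqrt\tau\,|G(\omega+i\tau)|\qquad(\tau\ge1).
\end{equation}
The first bound yields $\|e^{-t}y(x,\cdot)\|_{L^2}\le C\|e^{-t}u\|_{L^2}$, which defines the trace by density. Also $\Phi/|A|\le|B|$, so \eqref{flux} gives $|G(z)|\le C|z|^{1/2}$ in both cases.

Suppose that $|G(z)|\le C|z|^s$ on $\tau=1$. By the Phragm\'en--Lindel\"of principle the same holds for $\tau\ge1$. If $p\in H^{1+s}(\R)$ vanishes for $t\le x$, then $z^{1+s}e^{-izx}\hat p$ belongs to the Hardy space $H^2$ of $\{\tau>1\}$. Hence so does $zD\hat p$. It is the transform of a control $u$ with $e^{-t}u\in L^2(0,\infty)$ and $y(x,\cdot)=p$. So $x$ is trackable with loss $s$. This always applies with $s=1/2$.

Conversely, suppose that $x$ is trackable with loss $s$ for some $T>x$. By the closed graph theorem the control of minimal norm, extended by zero, satisfies $\|u\|_{L^2}\le C\|p\|_{H^{1+s}}$. Fix a non-zero $\phi\ge0$ in $C_c^\infty(0,1)$. For large $\omega$ take
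\[
\tau=\log^2\omega,\qquad z=\omega+i\tau,\qquad p(t)=e^{-i\omega t}\phi(\tau(t-x)).
\]
Then $\|u\|_{L^2}\le C\omega^{1+s}$ and $\hat p(z)=ce^{-\tau x}/\tau$. Furthermore
\[
|\hat y(x,z)-\hat p(z)|\le\int_T^\infty e^{-\tau t}|y(x,t)|\,dt\le Ce^{-\tau T}\omega^{1+s}=o(\hat p(z)).
\]
Hence $|G(z)|\le C\tau\omega^s$, and \eqref{harnack} gives $|G(\omega+i)|\le C\omega^s\log^3\omega$. This proves \eqref{loss}. Finally, $|A||B|\ge\Phi\ge c$ on $\tau=1$, so $\si\le\se$.
\end{proof}

\begin{remark}
If \eqref{H} holds at \emph{both} ends, then $|B(1,z)|^2\le\int_0^1F\int_0^1F_+\le C$ on $\tau=1$. The free end $x=1$ is then trackable without loss.
\end{remark}

\section{Sidewise estimates away from small sets}\label{s:upper}

The estimates of this section come from one identity. We have $F-2\Phi=|\sqrt\eta A+iB/\sqrt\eta|^2\ge0$ and $(e^{-2\tau x}\Phi)'=\tau e^{-2\tau x}(F-2\Phi)$. Thus, by \eqref{flux},
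\begin{equation}\label{budget}
\int_0^1e^{-2\tau x}(F-2\Phi)\,dx=\frac{e^{-2\tau}\Phi(1,z)}{\tau}\le\frac C\tau,\qquad\tau\ge1.
\end{equation}
The identity is a form of the Christoffel--Darboux formula. Its use is akin to that of the entropy function of Bessonov and Denisov \cite{BD}.

In the next three lemmas $\Lambda$ is large and $N\ge\Lambda$ is an integer. The index $n$ runs over the integers of $[N,2N]$.

\begin{lemma}\label{l:count}
$\displaystyle\sum_n|\{x\in I:F(x,n+i)>\Lambda\}|\le CN/\Lambda^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:h} we may replace $F$ by $h$. For $\tau\ge1$ we have $h\le C_0+Ce^{-2\tau x}(F-2\Phi)$, so \eqref{budget} gives
\begin{equation}\label{excess}
\int_Ih(x,z)\,\mathbf1_{\{h(x,z)>2C_0\}}\,dx\le C/\tau.
\end{equation}
For real $\xi,\omega$ and $\tau\ge1$,
\[
\sum_{|n-\omega|\le\tau}\frac1{1+(\xi-n)^2}\le\frac{C\tau^2}{\tau^2+(\xi-\omega)^2}.
\]
The Poisson representation of positive harmonic functions therefore gives
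\[
\sum_{|n-\omega|\le\tau}h(x,n+i)\le C_1\tau\,h(x,\omega+i\tau).
\]
Choose $\tau=\Lambda/(2C_0C_1)$. For fixed $x$, the number of $n$ in this window with $h(x,n+i)>\Lambda$ is at most $h(x,\omega+i\tau)/(2C_0)$. It is zero unless $h(x,\omega+i\tau)>2C_0$. By \eqref{excess}, its integral over $I$ is at most $C/\Lambda$. It remains to cover $[N,2N]$ with $CN/\Lambda$ windows.
\end{proof}

\begin{lemma}\label{l:int}
The set $\{x\in I:\min_n|A(x,n+i)|^2<1/\Lambda\}$ can be covered by $CN^2/\Lambda^2$ intervals of length $C/(N\Lambda)$.
\end{lemma}

\begin{proof}
Divide $I$ into equal cells whose length is a small constant times $1/N$. Suppose that $|A(x_*,n+i)|^2<1/\Lambda$ at some point $x_*$ of a cell. Then $|B(x_*)|\ge\Phi/|A|\ge c\sqrt\Lambda$. By \eqref{AB} and Gronwall's inequality, $|B-B(x_*)|\le|B(x_*)|/2$ on the cell.

In particular $F\ge c\Lambda$ on the whole cell. By Lemma \ref{l:count}, this happens for at most $CN^2/\Lambda^2$ pairs of a cell and an integer $n$. Moreover, within the cell,
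\[
|A(x)-A(x_*)|=|n+i|\,\Big|\int_{x_*}^xB/\eta\Big|\ge cN\sqrt\Lambda\,|x-x_*|.
\]
So $|A(x)|^2<1/\Lambda$ forces $|x-x_*|\le C/(N\Lambda)$.
\end{proof}

\begin{lemma}\label{l:end}
The set $\{x\in I:\max_n|B(x,n+i)|^2>\Lambda\}$ can be covered by $CN/\Lambda$ intervals of length $C/\Lambda$.
\end{lemma}

\begin{proof}
The real function $\tilde\eta(x)=-iB(x,iN)/A(x,iN)$ solves
\[
\tilde\eta'=N(\eta^2-\tilde\eta^2)/\eta,\qquad\tilde\eta(0)=0.
\]
Hence $\frac12\inf\eta\le\tilde\eta\le\sup\eta$ for $x\ge1/N$. At $z=iN$ one has $F-2\Phi=\Phi\,(\eta-\tilde\eta)^2/(\eta\tilde\eta)$. So \eqref{budget} gives $\int_I(\eta-\tilde\eta)^2\le C/N$.

Use this $\tilde\eta$ in \eqref{cds}. For all $n$ at once,
\[
|(\log\tilde F(\cdot,n+i))'|\le g:=C(1+N|\eta-\tilde\eta|)\ \text{ on }I,\qquad\int_Ig^2\le CN.
\]
Also $\int_I\tilde F(\cdot,n+i)\le C$, by \eqref{kernel}. Divide $I$ into equal intervals whose length is a large constant times $1/\Lambda$. If $|B(x,n+i)|^2>\Lambda$ somewhere in one of them, then the maximum of $\tilde F(\cdot,n+i)$ there exceeds three times its minimum. On that interval $\int g\ge1$, and so $\int g^2\ge c\Lambda$. At most $CN/\Lambda$ intervals have this property.
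\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $0<s<1/2$, and take $N=2^j$ and $\Lambda=N^{2s}$. By \eqref{loss}, a point of $I$ with $\si>s$ lies in the set of Lemma \ref{l:int} for infinitely many $j$. The series $\sum_jN^{2-4s}N^{-(1+2s)d}$ converges when $d>(2-4s)/(1+2s)$. For such $d$, the set $I\cap\{\si>s\}$ has zero $d$-dimensional measure.

Exhausting $(0,1)$ and approximating the exponent from below gives \eqref{dimint}. Lemma \ref{l:end} and the series $\sum_jN^{1-2s}N^{-2sd}$ give \eqref{dimend} in the same way. These bounds are smaller than one for $s>1/6$ and $s>1/4$ respectively, which proves part 2. Part 1 and the independence of $T$ are in Proposition \ref{p:loss}.
\end{proof}

\section{Resonators and their superposition}\label{s:res}

To saturate these estimates we need many resonators that overlap in space. We shall keep them apart in frequency, by prescribing a spectral weight and recovering the impedance from it.

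Let $\mathcal P_x$ be the space of functions $\xi\mapsto\int_0^{2x}g(t)e^{i\xi t}dt$ with $g\in L^2$. Let $\Pi=\Pi_x$ be the orthogonal projection of $L^2(\R)$ onto it. For a positive, locally Lipschitz $\eta$ on $[0,\infty)$ with $\eta(0)=1$, and for real $\xi$, put
\[
q=\frac{\eta'}{2\eta},\qquad P(x,\xi)=e^{i\xi x}\big(\sqrt\eta A-iB/\sqrt\eta\big).
\]
Then $|P|^2=F$ and $P(x,0)=\sqrt{\eta(x)}$. We use the following classical facts.

\begin{theorem}[Krein; see {\cite[Sections 3--7 and 13]{De1}}]\label{t:krein}
Let $w$ be even and bounded above and below by positive constants, with $w-1$ compactly supported. There is a positive $\eta\in C^1[0,\infty)$ with $\eta(0)=1$ such that, for each $x>0$, the function $P=P(x,\cdot)$ satisfies
\begin{gather}
P=1-\Pi_x\big((w-1)P\big),\label{krein}\\
|q(x)|\le\frac1\pi\int_\R|w-1||P|\,d\xi,\qquad\int_0^xq^2=\frac1\pi\int_\R|P-1|^2w\,d\xi.\label{q}
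\end{gather}
The map $f\mapsto\int_0^xf\cdot Z_z$ is an isometry from $L^2(0,x)^2$ onto the Paley--Wiener space of type $x$, normed by $L^2(w\,d\xi/\pi)$.

In the other direction, let $\eta$ be positive and Lipschitz, with $\eta(0)=1$, and constant for $x\ge x_1$. Then \eqref{krein} holds for all $x>0$ with $w=1/F(x_1,\cdot)$.
\end{theorem}

In \cite{De1} the length variable is $2x$, our $P$ is written $P_*$, and the coefficient of the system is $-q/2$. Equation \eqref{krein} is the Fourier transform of the equation for the resolvent kernel. The first part of \eqref{q} comes from evaluating that equation at the endpoint, and the second from orthonormality. The last assertion is the Bernstein--Szeg\H{o} formula.

By the isometry, $\|\sum c_kZ_{z_k}\|_{L^2(0,x)^2}$ is the norm of the functional $v\mapsto\sum c_kv(z_k)$ on the weighted Paley--Wiener space. Comparing with $w=1$, we see that \emph{\eqref{gram} holds, as does its analogue on every $(0,L)$, with constants depending only on the bounds of $w$.}

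We need three elementary properties of $\Pi$. It commutes with translations. Its kernel is bounded by $1/|\xi-\xi'|$. Finally, if $x\le1$, $f\in\mathcal P_x$ and $\sigma$ is bounded with $1+\sigma\ge1/M$, then testing against $f$ gives
\begin{equation}\label{coercive}
\Pi((1+\sigma)f)=\Pi g\quad\Longrightarrow\quad\|f\|_\infty\le\|f\|_2\le M\|g\|_2.
\end{equation}

Our basic element is a symmetric power-law profile. It amplifies low frequencies at its centre, while its total effect is bounded at every frequency. Mirror-symmetric constructions were used for Steklov's problem by Denisov and Rush \cite{DR}, and the lemma is a continuous counterpart of the lower bound in \cite{De2}.

\begin{lemma}\label{l:res}
Let $0<\alpha<1$ and $0<r\le b\le1$. Define
\[
\eta(x)=\Big(\frac b{\max(|x-b|,r)}\Big)^\alpha\quad(0\le x\le2b),\qquad\eta(x)=1\quad(x\ge2b).
\]
Denote by $P_b$ its function $P$, and put $w_b=1/F(2b,\cdot)$. With constants $M\ge1$, $c_0$, $C$ depending only on $\alpha$:
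\begin{enumerate}
\item $|\log F(x,\xi)|\le C/(r|\xi|)$ for all $x$ and $|\xi|\ge1/r$;
\item $1/M\le w_b\le M$ on $\R$;
\item $C^{-1}(b/r)^\alpha\le F(x,\xi)\le C(b/r)^\alpha$ for $|x-b|\le r$ and $|\xi|\le c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For real $\xi\ne0$ we have $(F-2qAB/\xi)'=-2q'AB/\xi$ wherever $q$ is smooth, and $2|AB|\le F$. Consider an interval on which $q$ is smooth and monotone, with $|q|\le|\xi|/2$. There the oscillation of $\log F$ is at most $C\sup|q|/|\xi|$. Our $q$ has four such smooth monotone pieces, and $|q|\le1/(2\max(|x-b|,r))$. This proves 1, and also 2 for $|\xi|\ge1/r$.

For $|\xi|<1/r$ let $d=\min(b,1/|\xi|)$, so that $d\ge r$. The same argument bounds the oscillation of $\log F$ on $[0,b-d]$ and on $[b+d,2b]$. On $[b-d,b+d]$ use $\tilde F$ with the constant $\tilde\eta=\eta(b\pm d)\le\eta$. It agrees with $F$ at both ends of this interval, and $|(\log\tilde F)'|\le|\xi|\eta/\tilde\eta$. The integral of the last function is at most $2|\xi|d/(1-\alpha)\le2/(1-\alpha)$. This proves 2.

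Finally, $A(x)=1-\xi^2\int_0^x\eta^{-1}\int_0^{x'}\eta A$, with $\int_0^{2b}\eta\le2/(1-\alpha)$ and $\int_0^{2b}\eta^{-1}\le2$. For $|\xi|\le c_0=\sqrt{1-\alpha}/4$ we get $2/3\le A\le4/3$ and $|B|\le C$ on $[0,2b]$. This proves 3.
\end{proof}

Fix $\alpha$, and with it $M$. We call an even weight \emph{sparse} if it is a finite sum $w=1+\sum_l\sigma_l$, where $1/M\le1+\sigma_l\le M$ and the $\sigma_l$ are supported in disjoint compact intervals $\Omega_l$ with
\[
\beta_l:=\sum_{l'\ne l}\frac{|\Omega_{l'}|}{\operatorname{dist}(\Omega_l,\Omega_{l'})}<\frac1{4M^3}.
\]
A localisation principle for one window appears in \cite{ADT}. We need a bound that is uniform in the number of windows.

\begin{lemma}\label{l:sparse}
Let $w$ be sparse, $x\le1$, and $R_l=\sum_{l'\ne l}\Pi(\sigma_{l'}P)$. With $C$ depending only on $M$,
\[
\|P\|_{L^2(\Omega_l)}\le C|\Omega_l|^{1/2},\qquad\|\sigma_lP\|_1\le C|\Omega_l|,\qquad\sup_{\Omega_l}|R_l|\le C\beta_l.
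\]
\end{lemma}

\begin{proof}
Let $Y=\max_l|\Omega_l|^{-1/2}\|P\|_{L^2(\Omega_l)}$. Then $\|\sigma_lP\|_1\le MY|\Omega_l|$, and the kernel bound gives $|R_l|\le MY\beta_l$ on $\Omega_l$.

By \eqref{krein}, $P=1-R_l-f$ with $f=\Pi(\sigma_lP)$. Hence $\Pi((1+\sigma_l)f)=\Pi(\sigma_l(1-R_l))$. By \eqref{coercive}, $\|f\|_2\le M^2|\Omega_l|^{1/2}(1+MY\beta_l)$. Therefore
\[
Y\le2M^2\big(1+MY\max_l\beta_l\big)\le2M^2+Y/2,
\]
and $Y\le4M^2$.
\end{proof}

\section{Optimality of the exponents}\label{s:opt}

Fix $\eps>0$ so small that $\kappa_1=(1-\eps)/(1+5\eps)>\max(\kappa,1/2)$, and let $\alpha=1-\eps$.

\subsection*{One step of the construction}

Let $w^o$ be a sparse weight whose impedance satisfies $|\eta^o-1|<1/2$ on $[0,1]$. Given $s\in[1/6,1/2)$ and a large $N$, set
\[
\Delta=N^{2s},\qquad W=\Delta^{1/(1+5\eps)},\qquad r=\frac1{4W},\qquad\Lambda=W^\alpha=N^{2\kappa_1s},
\]
\[
K=\lfloor\min(W,N/\Delta)\rfloor,\qquad J=\lfloor\min(\Lambda,N/(K\Delta))\rfloor.
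\]
Note that $J\ge1$, $KJ\Delta\le N$, and $K,Nr\to\infty$ as $N\to\infty$.

We place $J$ resonators at each of $K$ sites. For $1\le k\le K$ and $1\le j\le J$ put
\[
b_k=\frac{k-1/2}K,\qquad X_k=[b_k-r,b_k+r],\qquad\omega_{kj}=N+((k-1)J+j)\Delta\in(N,2N].
\]
The \emph{blocks} $X_k$ are separated by gaps of at least $1/(2K)$. The new weight $w$ is obtained by adding to $w^o$ the functions
\[
\sigma_{kj}(\xi)=\big(w_{b_k}(\xi-\omega_{kj})-1\big)\mathbf1_{\{|\xi-\omega_{kj}|\le W^{1+2\eps}\}}
\]
and their reflections $\sigma_{kj}(-\xi)$. Let $\eta$ be its impedance. A \emph{$j$-node} of $X_k$ is a zero of $A(\cdot,\omega_{kj})$ in the middle half of $X_k$.

\begin{prop}\label{p:step}
The following holds for large $N$, with constants $c,C$ depending only on $\eps$ and $I$.
\begin{enumerate}
\item The weight $w$ is sparse, and $\eta\to\eta^o$ uniformly on $[0,1]$ as $N\to\infty$.
\item Let $x_*$ be a node of a block $X_k\subset I$. If $|x-x_*|\le c/(N\Lambda)$, then $|A(x,\omega+i)|^2\le C/\Lambda$ for some $\omega\in[N,3N]$. If $|x-x_*|\le1/(3N)$, then $|B(x,\omega+i)|^2\ge c\Lambda$ for some $\omega\in[N,3N]$.
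\item For each $j$, the number of $j$-nodes of a block is $\asymp Nr$, and they are more than $1/N$ apart. All but $o(K)$ blocks contain at least $cNJr$ nodes at mutual distances at least $1/(NJ)$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: the perturbation is small.} The new windows have spacing $W^{1+5\eps}$ and total length at most $4NW^{-3\eps}$. For each of them,
\[
\beta_l\le CW^{-3\eps}\log N+O(1/N)\le W^{-2\eps}.
\]
For the old windows, $\beta_l$ increases by $O(W^{-3\eps})$. So $w$ is sparse.

Let $\sigma^o=w^o-1$, let $P^o$ correspond to $w^o$, and put $R=\Pi((w-w^o)P)$. By Lemma \ref{l:sparse} and the kernel bound, $|R|\le CW^{-3\eps}$ for $|\xi|\le N/2$. By \eqref{krein}, the function $f=P-P^o+R\in\mathcal P_x$ satisfies $\Pi(w^of)=\Pi(\sigma^oR)$. Then \eqref{coercive} gives $\|f\|_\infty\to0$, uniformly in $x\le1$. Evaluating at $\xi=0$ proves 1.

Since $\|P-1\|_2\le\|(w-1)P\|_2$, Lemma \ref{l:sparse} and \eqref{q} also give
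\begin{equation}\label{qsmall}
\sup_{[0,1]}|q|+\int_0^1q^2\le C\sum_l|\Omega_l|=o(N).
\end{equation}

\emph{Step 2: each resonator survives.} Fix a new window, with $\sigma_l=\sigma_{kj}$. Let $Q(\xi)=P_{b_k}(x,\xi-\omega_{kj})$, and let $\sigma^t=w_{b_k}(\cdot-\omega_{kj})-1-\sigma_l$ be the discarded tail. By Theorem \ref{t:krein} and translation invariance,
\[
Q=1-\Pi(\sigma_lQ)-\Pi(\sigma^tQ),\qquad P=1-\Pi(\sigma_lP)-R_l.
\]
So $f=P-Q+R_l\in\mathcal P_x$ satisfies $\Pi((1+\sigma_l)f)=\Pi(\sigma_lR_l+\sigma^tQ)$.

Lemma \ref{l:sparse} gives $\|\sigma_lR_l\|_2\le CW^{1/2+\eps}W^{-2\eps}$. Part 1 of Lemma \ref{l:res} gives $|\sigma^tQ|\le CW/|\xi-\omega_{kj}|$, so $\|\sigma^tQ\|_2\le CW^{1/2-\eps}$. By \eqref{coercive},
\[
|P-Q|\le CW^{1/2-\eps}=o(\sqrt\Lambda)\quad\text{on }\Omega_l.
\]
Part 3 of Lemma \ref{l:res} now yields
\begin{equation}\label{peak}
F(x,\omega)\asymp\Lambda\qquad\text{for }x\in X_k\subset I,\quad|\omega-\omega_{kj}|\le c_0.
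\end{equation}

\emph{Step 3: points near a node.} For real $\omega$ write $Z_\omega=\sqrt F(\cos\vartheta,\sin\vartheta)$, with $\vartheta(0,\omega)=0$. From \eqref{AB},
\begin{equation}\label{prufer}
\partial_x\vartheta=\omega-q\sin2\vartheta,\qquad F\,\partial_\omega\vartheta=A\,\partial_\omega B-B\,\partial_\omega A=\int_0^xF.
\end{equation}
By \eqref{qsmall}, $N/2\le\partial_x\vartheta\le3N$ at $\omega=\omega_{kj}$. This proves the first sentence of 3.

Let $x_*$ be a $j$-node of $X_k\subset I$. In the range of \eqref{peak} we have $\partial_\omega\vartheta\ge c/\Lambda$, by \eqref{kernel}. Suppose that $N\Lambda|x-x_*|$ is below a small constant. Then the intermediate value theorem gives $\omega$ with $|\omega-\omega_{kj}|\le c_0$ and $A(x,\omega)=0$.

By \eqref{prufer}, the measure in the Herglotz representation of $B/A$ has at $\omega$ the mass $B(x,\omega)^2/\int_0^xF\ge c\Lambda$. Hence $\Phi/|A|^2=\im(B/A)\ge c\Lambda$ at $z=\omega+i$. With \eqref{flux}, this proves the first claim of 2.

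If $|x-x_*|\le1/(3N)$, then $|\sin\vartheta(x,\omega_{kj})|\ge\cos1$, so $B(x,\omega_{kj})^2\ge c\Lambda$. The function $B(x,\cdot)$ is odd, of exponential type, and has only real zeros. Its Hadamard product shows that $|B(x,\omega+i)|\ge|B(x,\omega)|$. This completes the proof of 2.

\emph{Step 4: nodes of different frequencies rarely meet.} If $J=1$ there is nothing more to prove. If $J\ge2$, then $K=\lfloor W\rfloor$ and $W^{2+5\eps}=W\Delta\le N$. Since $\Lambda\Delta\ge N^{(1+\kappa_1)/3}$ and $\kappa_1>1/2$, we obtain
\begin{equation}\label{range}
\sqrt N\log N\le\tfrac12\min(\Lambda\Delta,N/W)\le J\Delta\le N/K\le N/J.
\end{equation}
By \eqref{qsmall}, all but $o(K)$ blocks satisfy $\int_{X_k}q^2\le N/K$, and hence $\int_{X_k}|q|\le Cr\sqrt N$. Fix such a block.

For $j>j'$ let $\mu=(j-j')\Delta$ and $\gamma=\vartheta(\cdot,\omega_{kj})-\vartheta(\cdot,\omega_{kj'})$. Then $\mu\le N/J$, and \eqref{prufer} gives
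\begin{equation}\label{gamma}
|\gamma'-\mu|\le2|q|\,|\sin\gamma|.
\end{equation}
Suppose that a $j$-node $x$ lies within $1/(NJ)$ of a $j'$-node. Then $|\sin\gamma(x)|\le3/J$. By \eqref{gamma} and Gronwall's inequality, $[x,x+1/N]$ is contained in
\[
S=\{x'\in X_k:|\sin\gamma(x')|\le12/J\}.
\]
These intervals are disjoint for different $j$-nodes. So there are at most $CN|S|$ such close pairs.

A change of variable gives $\int_S\gamma'\le\frac CJ\big(1+\int_{X_k}|\gamma'|\big)$. Using \eqref{gamma} and $\mu r\ge1/4$, we find
\[
\mu|S|\le\int_S\gamma'+\frac{24}J\int_{X_k}|q|\le\frac{Cr}J\big(\mu+\sqrt N\big).
\]
Summing over $j>j'$ and using \eqref{range}, the total number of close pairs is at most
\[
CNr\Big(J+\frac{\sqrt N\log N}\Delta\Big)\le CNJr.
\]
Form the graph whose vertices are the nodes, labelled by $j$, and whose edges are the close pairs. It has $\asymp NJr$ vertices and bounded average degree. It therefore has an independent set with at least $cNJr$ vertices. This proves 3.
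\end{proof}

\subsection*{Proof of Theorem \ref{t:lower}}

\emph{The string.} Let $(s_n)$ take every rational value in $[1/6,1/2)$ infinitely often. Starting from the weight $1$, apply the step with $s=s_n$ and $N=N_n\to\infty$, and call the impedances $\eta_n$. Take $N_n$ so large that Proposition \ref{p:step} applies to $I=[1/\nu,1-1/\nu]$ for all integers $3\le\nu\le n$, with at most $K/n$ exceptional blocks.

We also make $\|\eta_n-\eta_{n-1}\|_\infty$ small. Put $\delta_0=\delta$. Once $\eta_n$ is known, choose $\delta_n>0$ so that changing $\eta_n$ by at most $\delta_n$ changes $|A(x,\omega+i)|$ and $|B(x,\omega+i)|$ by a factor at most $2$, for $1/n\le x\le1$ and $0\le\omega\le3N_n$. This is possible because these functions do not vanish and depend continuously on $\eta$. By part 1 of Proposition \ref{p:step} we may require
\[
\|\eta_n-\eta_{n-1}\|_\infty\le2^{-n}\min(\delta_0,\dots,\delta_{n-1}).
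\]

The limit $\eta$ is continuous and $\|\eta-1\|_\infty\le\delta$. All the weights lie between $1/M$ and $M$. So \eqref{gram} and its analogues on $(0,L)$ hold with uniform constants and pass to the limit. This proves part 1 of the theorem. The bounds in part 2 of Proposition \ref{p:step}, near the nodes of $\eta_n$, remain valid for $\eta$.

\emph{The sets.} Fix $I=[1/\nu,1-1/\nu]$ and a rational $s$, and consider only the steps with $s_n=s$. In the non-exceptional blocks contained in $I$, define two sets.
\begin{itemize}
\item $E_n$ is the union of the closed intervals of radius $c/(N\Lambda)$ around the separated nodes. We take $c\le1/4$. Since $J\le\Lambda$, the gaps are at least $1/(2NJ)$.
\item $E_n'$ is the union of the closed intervals of radius $1/(3N)$ around the $1$-nodes. The gaps are at least $1/(3N)$.
\end{itemize}
By \eqref{loss} and $\Lambda=N^{2\kappa_1s}$,
\[
\si\ge\kappa_1s\ \text{ on }\limsup E_n,\qquad\se\ge\kappa_1s\ \text{ on }\limsup E_n'.
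\]

\emph{Measure.} For every interval $I'\subset I$ and large $n$,
\[
|E_n\cap I'|\ge c|I'|\frac{KJ}{W\Lambda},\qquad|E_n'\cap I'|\ge c|I'|\frac KW.
\]
For $s=1/6$ we have $K=\lfloor W\rfloor$ and $J=\lfloor\Lambda\rfloor$. So $\limsup E_n$ occupies a fixed proportion of every $I'$. By Lebesgue's density theorem it has full measure in $I$. For $s=1/4$ we have $K=\lfloor W\rfloor$, and the same applies to $\limsup E_n'$. Letting $\nu\to\infty$ proves part 2.

\emph{Dimension.} We use a standard estimate \cite[Example 4.6]{Fa}. Suppose that in a Cantor construction each interval of level $l-1$ contains at least $n_l\ge2$ intervals of level $l$, separated by gaps of at least $g_l$, where $g_l$ decreases. Then the limit set has dimension at least
\[
\liminf_{l\to\infty}\frac{\log(n_1\cdots n_{l-1})}{-\log(n_lg_l)}.
\]
Pass to a sufficiently sparse subsequence of steps, and let each step provide two levels. Inside an interval of length $d=N^{-o(1)}$ from the previous level, take $\asymp Kd$ non-exceptional blocks; here $n_lg_l\asymp d$. Inside each block, take $\asymp NJr$ intervals of $E_n$; here $n_lg_l\asymp r$. These last intervals have length $\asymp1/(N\Lambda)$. We obtain
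\[
\dim_H\limsup E_n\ge\lim_{N\to\infty}\min\Big(\frac{\log K}{\log W},\frac{\log(KJN/W)}{\log(N\Lambda)}\Big).
\]
Recall that $\Lambda\le W\le N^{2s}$. The first quotient has limit at least $\min(1,(1-2s)/(2s))$, which is at least $(2-4s)/(1+2s)$. For the second there are two cases. If $KJ\asymp N^{1-2s}$, its limit is at least $(2-4s)/(1+2s)$. Otherwise $J\asymp\Lambda$ and $K\asymp W$, and its limit is $1$. Thus
\[
\dim_H\{\si\ge\kappa_1s\}\ge\frac{2-4s}{1+2s}.
\]
For $E_n'$ the second quotient becomes $\log(KN/W)/\log N$. This is at least the first, because $K\le W\le N$. Thus
\[
\dim_H\{\se\ge\kappa_1s\}\ge\min\Big(1,\frac{1-2s}{2s}\Big).
\]

Finally, given a real $s\in[1/6,1/2]$, apply these bounds to a rational $s'\in[1/6,1/2)$ with $s'\le s$ and $\kappa_1s'\ge\kappa s$. Both bounds are positive and non-increasing in $s'$. This proves part 3. \qed

\section{Open problems}

Three questions are left unanswered here.
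\begin{itemize}
\item Theorem \ref{t:lower} gives every $\kappa<1$, with constants in \eqref{H} that we do not control as $\kappa\to1$. We do not know the best exponents for given constants. Nazarov's estimate for polynomials \cite[Theorem 2.1]{De2} suggests a strict improvement at interior points.
\item We used the critical time to obtain \eqref{kernel}, and we used both halves of \eqref{H} in Lemma \ref{l:h}. Theorem \ref{t:upper} does not cover strings that are observable only in a longer time, or for which the direct inequality fails.
\item For $BV$ coefficients, \cite[Section 4]{Z} prescribes the profile at the free end and the final state together. It would be interesting to find the optimal loss for that combined problem under \eqref{H} alone.
\end{itemize}

\end{document}
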